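# Margins and Sparsity of Fenchel-Young Losses: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Blondel, Martins and Niculae on Fenchel-Young losses. The theorem says that such a loss has a separation margin if its prediction function reaches every probability distribution, and that the converse holds for uniformly separable entropies. The proof evaluates one inequality at a vertex of the simplex and then along an edge. It needs no auxiliary lemma, no Lagrange multipliers and no formula for the margin. The known margin formulas follow afterwards from the same inequality, without second derivatives.

## 1 Introduction

Classification losses differ in how they treat confident predictions. The logistic loss stays positive however far the correct class leads, and its prediction function, the softmax, never outputs a zero. The sparsemax loss (Martins and Astudillo, 2016) behaves differently on both counts. It vanishes once the lead reaches a fixed **margin**, and its predictions can be **sparse**.

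Blondel et al. (2019, Proposition 7) showed that these two properties are linked throughout the family of Fenchel-Young losses generated by entropies. Their proof has several layers. Order preservation of the prediction function enters a lemma on subdifferentials at the vertices. That lemma gives a criterion and a variational formula for the margin. These results, together with a Karush-Kuhn-Tucker (KKT) argument, give the theorem.

This paper obtains the theorem directly from the definitions. Its contributions are as follows.

- We prove the full theorem in three short paragraphs (statement in §3, proof in §B.1). The only existence result they use is that a concave function on an interval has a supporting line at every interior point.
- We recover the margin formulas of Blondel et al. as by-products. The closed form needs just one derivative at one vertex, and no smoothness at all for uniformly separable entropies (§3, §B.2).
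- We show by an example that the separability hypothesis in the converse cannot be dropped (§A).

**Notation.** Throughout, $d\ge2$, and $\triangle^d$ is the probability simplex in $\mathbb R^d$, with vertices $e_1,\dots,e_d$. For $H\colon\triangle^d\to\mathbb R$, we extend $-H$ by $+\infty$ outside the simplex. Its subdifferential is $\partial(-H)$, and its conjugate is $(-H)^*(\theta)=\sup_{q\in\triangle^d}\,[\langle\theta,q\rangle+H(q)]$.

## 2 Fenchel-Young losses from generalized entropies

We first recall the setting of Blondel et al. (2019).

**Assumptions.** They consider entropies $H\colon\triangle^d\to\mathbb R$ with three properties.

- **A.1.** $H(e_k)=0$ for every $k$.
- **A.2.** $H$ is strictly concave.
- **A.3.** $H$ is invariant under permutations of the coordinates.

We call $H$ **uniformly separable** if $H(p)=\sum_i h(p_i)$ for a concave function $h\colon[0,1]\to\mathbb R_+$ with $h(0)=h(1)=0$.

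> **Definition 1** (Prediction function and loss). For scores $\theta\in\mathbb R^d$ and a target $p\in\triangle^d$, let
> $$\widehat y_{-H}(\theta)=\operatorname*{argmax}_{q\in\triangle^d}\,[\langle\theta,q\rangle+H(q)],\qquad L_{-H}(\theta;p)=(-H)^*(\theta)-\langle\theta,p\rangle-H(p).$$

As in the original definition of the loss, the maximum is assumed to be attained for every $\theta$. This is automatic for continuous $H$. By A.2, the maximizer is unique.

**Gradient mapping.** Blondel et al. use the symbols $\widehat y_{-H}$ and $\nabla(-H)^*$ interchangeably. This reflects a textbook fact: if $-H$ is lower semicontinuous and A.2 holds, then $(-H)^*$ is differentiable with gradient $\widehat y_{-H}$ (Rockafellar, 1970, Theorems 23.5 and 25.1). We need this fact only to translate between the two notations.

## 3 Separation margin and sparsity

In this section, we state the theorem and then compute the margin.

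> **Definition 2** (Separation margin). A number $m>0$ is *valid* if, for all $k$ and $\theta$,
> $$\theta_k-\theta_j\ge m\ \text{ for all } j\ne k\quad\Longrightarrow\quad L_{-H}(\theta;e_k)=0.$$
> The loss has the *separation margin property* if some $m$ is valid. We write $\operatorname{margin}(L_{-H})$ for the least valid $m$, or $\infty$ if there is none.

We call the differences $\theta_k-\theta_j$ the **gaps** of $\theta$.

**The equivalence.** The following is the main theorem of Blondel et al. (2019, Proposition 7). They also assume A.3, which our proof does not use.

> **Proposition 1** (Sparsity and margin). Let $H$ satisfy A.1 and A.2, and consider these statements.
>
> 1. $\partial(-H)(p)\neq\varnothing$ for every $p\in\triangle^d$.
> 2. $\widehat y_{-H}(\mathbb R^d)=\triangle^d$ or, equivalently, $\nabla(-H)^*(\mathbb R^d)=\triangle^d$.
> 3. $L_{-H}$ has the separation margin property.
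>
> Then $1\Leftrightarrow2\Rightarrow3$. If $H$ is uniformly separable, all three are equivalent.

The proof is in §B.1. Its idea is that subgradients, predictions and zeros of the loss all describe the same object, an affine function that touches $H$ from above. At a vertex, the slopes of this function along the edges are the gaps. Larger slopes keep it above $H$, which gives a margin. Conversely, on a single edge, a margin $m$ places $h$ under the **tent** $m\min\{t,1-t\}$. The two sides of the tent support $h$ at $0$ and $1$, the only points where concavity does not already provide a supporting line.

**Margin computation.** Proposition 1 is proved without knowing the value of the margin. The next result, proved in §B.2, reads that value from the same inequality.

> **Proposition 2** (Value of the margin). Let $H$ satisfy A.1–A.3, and fix $j\ne k$.
>
> 1. A number $m>0$ is valid if and only if $me_k\in\partial(-H)(e_k)$. Moreover,
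> $$\operatorname{margin}(L_{-H})=\sup_{q\in\triangle^d\setminus\{e_1,\dots,e_d\}}\frac{H(q)}{1-\|q\|_\infty}.$$
> 2. If $H$ is differentiable at $e_k$, then $\operatorname{margin}(L_{-H})=\nabla_jH(e_k)-\nabla_kH(e_k)$.
> 3. If $H$ is uniformly separable, then $\operatorname{margin}(L_{-H})=h'(0)-h'(1)$, where the derivatives are one-sided and may be infinite.

Part 1 is Proposition 6 of Blondel et al. (2019). Parts 2 and 3 give their Proposition 8, which assumes that $H$ is twice differentiable on the simplex.

**Examples.** The Shannon entropy has $h'(0)=\infty$, so all three statements of Proposition 1 fail. The Tsallis entropy of index $\alpha>1$ has $h(t)=(t-t^\alpha)/(\alpha(\alpha-1))$. Its margin is $1/(\alpha-1)$, so all three statements hold. Proposition 2 applies directly even for $\alpha<2$, where $h''(0)$ does not exist. The norm entropy $1-\|p\|_r$, for $1<r<\infty$, has gradient $-e_k$ at $e_k$ and hence margin $1$.

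## 4 Related work

**The original proof.** The equivalence and the margin formulas are due to Blondel et al. (2019), as are two ideas that we keep. Monotonicity in the scores at a vertex appears in their Lemma 1, and their converse also builds a subgradient coordinate by coordinate from a bound $h(t)\le mt$. Our simplification is to apply these ideas directly to the inequality that defines zero loss, and to treat both endpoints of $h$ at once. This removes the intermediate results and reverses the logical order, so that the margin is computed last. The table compares the steps, using their numbering.

| Step | Blondel et al. (2019, §§C.5–C.7) | This paper |
|---|---|---|
| $1\Leftrightarrow2$ | Duality, a Lagrangian and its KKT system | Both statements are the same inequality |
| $1\Rightarrow3$ | Order preservation, Lemma 1, shift invariance, Proposition 6 | That inequality at a vertex |
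| $3\Rightarrow1$ | The variational margin formula, then a split of $p$ by its support | That inequality on an edge, then a sum of supporting lines |
| Closed-form margin | Symmetrization, monotonicity of a ratio via the Hessian, L'Hôpital's rule | An edge for the lower bound, the tangent plane for the upper bound |

**Later work on margins.** The equivalence reappears in the journal version (Blondel et al., 2020, Proposition 6). Santos et al. (2024) and Bao et al. (2025) quote it from there, for Hopfield networks and for gradient descent respectively. The latter state the margin formula for $d=2$ under continuous differentiability on $(0,1)$. Bao and Sugiyama (2021) study the binary case with asymmetric entropies. We are not aware of an earlier simplification of the multiclass proof.

**Regularized prediction.** Niculae et al. (2018) introduced Fenchel-Young losses for structured prediction. The correspondence between subgradients, maximizers and equality in the Fenchel-Young inequality is classical (Rockafellar, 1970, Theorem 23.5). In game theory, Mertikopoulos and Sandholm (2016) had already noted that a penalty which is nowhere steep yields a choice map onto the whole simplex.

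## 5 Conclusion

We derived the link between sparse predictions and separation margins from a single supporting inequality. Reaching the whole simplex means that this inequality has a solution at every point, while having a margin means that it has one at the vertices. For uniformly separable entropies, the vertices already control both endpoints of $h$, so the two properties coincide.

# Appendix

## A An entropy for which the converse fails

This section is not used in the proofs. It shows that $3\Rightarrow1$ can fail under A.1–A.3, even for $H(p)=\sum_ih(p_i)$, if $h$ itself is not concave.

Let $s(t)=-t\log t+(1-t)\log(1-t)$, with $0\log0=0$. Although $s$ is not concave, $\sum_is(p_i)$ is concave on the simplex (Vontobel, 2013, Theorem 20). Take $d=3$ and $h(t)=s(t)+t(1-t)$. Then $H(p)=\sum_ih(p_i)$ is continuous and satisfies A.1–A.3.

**Statement 3 holds.** For $q\in\triangle^3$ and $t=1-q_1=q_2+q_3$, we have
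$$-q_1\log q_1\le t,\qquad t\log t-q_2\log q_2-q_3\log q_3\le t\log2,\qquad \sum_iq_i(1-q_i)\le2t.$$
The remaining terms of $H(q)$ are $(1-q_j)\log(1-q_j)\le0$ for $j=2,3$. Hence $H(q)\le4(1-q_1)$, that is, $4e_1\in\partial(-H)(e_1)$. By Proposition 2, $m=4$ is valid.

**Statement 1 fails.** For $p=(\frac12,\frac12,0)$ and $q=(\frac12,\frac12-t,t)$, we have $H(q)-H(p)=-t\log t+O(t)$ as $t\downarrow0$. No constant multiple of $t$ bounds this from above, so $\partial(-H)(p)=\varnothing$.

## B Proofs

### B.1 Proof of Proposition 1

**$1\Leftrightarrow2$.** By definition, $\theta\in\partial(-H)(p)$ means that
$$H(q)-H(p)\le\langle\theta,p-q\rangle\qquad\text{for all }q\in\triangle^d.\tag{$\star$}$$
Rearranged, $(\star)$ says that $p$ maximizes $\langle\theta,\cdot\rangle+H$. By Definition 1, it is therefore equivalent to $\widehat y_{-H}(\theta)=p$, and also to $L_{-H}(\theta;p)=0$. In particular, statements 1 and 2 both say that every $p$ satisfies $(\star)$ for some $\theta$.

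**$1\Rightarrow3$.** Take $p=e_k$ in $(\star)$. Since $H(e_k)=0$ and $\sum_jq_j=1$,
$$L_{-H}(\theta;e_k)=0\quad\Longleftrightarrow\quad H(q)\le\sum_{j\ne k}(\theta_k-\theta_j)\,q_j\ \text{ for all }q\in\triangle^d.\tag{$\star\star$}$$
Because $q_j\ge0$, this inequality remains true when the gaps increase. Statement 1 provides a solution $\theta$ for each $k$. Any $m>0$ that exceeds all gaps of these $d$ vectors is therefore valid.

**$3\Rightarrow1$ for uniformly separable $H$.** Let $m$ be valid. With $k=1$, $\theta=me_1$ and $q=(1-t)e_1+te_2$, $(\star\star)$ gives $h(t)+h(1-t)\le mt$ for all $t\in[0,1]$. Since $h\ge0$, it follows that
$$h(t)\le mt\qquad\text{and}\qquad h(t)\le m(1-t)\qquad\text{on }[0,1].$$
As $h(0)=h(1)=0$, these two lines support $h$ at $0$ and at $1$. By concavity, $h$ also has a supporting line at every point of $(0,1)$. So for any $p\in\triangle^d$ and each $i$, there is a real number $\theta_i$ with
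$$h(t)-h(p_i)\le\theta_i\,(p_i-t)\qquad\text{for all }t\in[0,1].$$
Setting $t=q_i$ and summing over $i$ gives $(\star)$. ∎

**The two notations in statement 2.** For continuous $H$, the maps $\widehat y_{-H}$ and $\nabla(-H)^*$ coincide (§2). The two forms of statement 2 agree without this assumption as well. If $\widehat y_{-H}$ is onto, then by $(\star)$ the function $-H$ is a supremum of affine functions on the closed set $\triangle^d$. It is thus lower semicontinuous, and again the maps coincide. Conversely, the definition of the conjugate shows that $\widehat y_{-H}(\theta)$ is a subgradient of $(-H)^*$ at $\theta$, so it equals the gradient wherever the gradient exists. If the gradient is onto, then so is $\widehat y_{-H}$.

### B.2 Proof of Proposition 2

**Part 1.** By the monotonicity of $(\star\star)$ in the gaps, $m>0$ is valid exactly when, for each $k$, the inequality holds with all gaps equal to $m$:
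$$H(q)\le m(1-q_k)\qquad\text{for all }q\in\triangle^d.\tag{$\dagger$}$$
This is $(\star)$ for $\theta=me_k$ and $p=e_k$. By A.3, it holds for one $k$ if and only if it holds for all $k$, which proves the criterion. Imposing $(\dagger)$ for all $k$ amounts to $H(q)\le m(1-\|q\|_\infty)$. Both sides vanish at the vertices, and $H>0$ elsewhere by A.1 and A.2. The least valid $m$ is therefore the stated supremum, and no $m$ is valid if that supremum is infinite.

**Parts 2 and 3.** Consider the slope of $H$ along an edge,
$$\mu=\lim_{t\downarrow0}\frac{H((1-t)e_k+te_j)}{t}\in(0,\infty].$$
The limit exists because the quotient is positive and, by concavity, nonincreasing in $t$. By A.3, it does not depend on $j\neq k$. It equals $\nabla_jH(e_k)-\nabla_kH(e_k)$ in part 2, and $h'(0)-h'(1)$ in part 3.

Restricting $(\dagger)$ to this edge shows that every valid $m$ is at least $\mu$. It remains to check $(\dagger)$ for $m=\mu$ when $\mu$ is finite. A concave function lies below its tangents, so in part 2,
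$$H(q)\le\langle\nabla H(e_k),q-e_k\rangle=\sum_{i\ne k}\big(\nabla_iH(e_k)-\nabla_kH(e_k)\big)q_i=\mu(1-q_k).$$
In part 3, the tangents to $h$ at $1$ and at $0$ give
$$H(q)=h(q_k)+\sum_{i\ne k}h(q_i)\le-h'(1)(1-q_k)+h'(0)\sum_{i\ne k}q_i=\mu(1-q_k).$$
In both cases, $\operatorname{margin}(L_{-H})=\mu$. ∎
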